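# Ties Determine Passive Rates and Active Gains in VC Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider classification with $L$ labels when the Bayes classifier is described by a VC class and the margin condition of Audibert and Tsybakov holds with exponent $\beta$. This condition lets labels tie. We determine the passive and active minimax rates, up to logarithmic factors, for every class meeting a mild richness assumption. This answers a question of Kpotufe, Yuan and Zhao (2022).

In contrast with the Hölder case, ties change the *passive* rate. With $\kappa=\beta/(1+\beta)$, that rate is $n^{-1/(2-\kappa^k)}$, where $k\in\{1,\dots,L-1,\infty\}$ is a combinatorial *tie depth*. Every value of $k$ occurs, and the classical fast rate is the case $k=1$. Active learning has exactly three rates, selected by two star numbers. It gives no polynomial gain over passive learning if and only if $k=1$ and the class has arbitrarily large stars centered at ties.

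## 1 INTRODUCTION

A margin condition limits how often the best label is only slightly better than a competitor. Writing $\eta_y(x)=\mathbb P(Y=y\mid X=x)$, it has two common versions for two labels:

$$\text{(i)}\ \ \mathbb P(|\eta_1-\eta_2|\le t)\lesssim t^\beta,\qquad \text{(ii)}\ \ \mathbb P(0<|\eta_1-\eta_2|\le t)\lesssim t^\beta .$$

Version (i) forbids ties. Version (ii), used by Audibert and Tsybakov (2007), leaves them unrestricted.

Kpotufe, Yuan and Zhao (2022) discovered that the choice matters. For Hölder $\eta$ and a nearly uniform marginal, the two versions have the same passive rate, but active learning improves on it only under (i). Yuan, Zhao and Kpotufe (2024) extended this to ties among some of several labels. The first paper asks whether anything similar happens for VC classes.

Under (i), VC classes are well understood. With $\kappa=\beta/(1+\beta)$, the passive rate is $n^{-1/(2-\kappa)}$ (Tsybakov, 2004; Massart and Nédélec, 2006; Hanneke, Wang and Xu, 2026). Active learning beats this rate for *every* class (Hanneke and Yang, 2015). We show that both statements fail under (ii), and we find what replaces them.

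- **Passive learning has a ladder of rates** $n^{-1/(2-\kappa^k)}$ (Theorem 1). For $\beta=1$ the exponents are $2/3,\ 4/7,\ 8/15,\dots,\ 1/2$. Even the tie-breaking convention in the assumption "the Bayes classifier lies in $\mathcal H$" matters. Breaking ties by the smallest label gives $2/3$. Breaking them by the lower median gives $4/7$ with three labels and $1/2$ with four.

- **Active learning has three rates** (Theorem 2). Two are those of Hanneke and Yang. The third equals the classical passive rate, and it occurs exactly when the class has arbitrarily large stars centered at ties.

- **The regime of no gain is characterized** (Corollary 1). It includes halfspaces in the plane with the convention $\mathrm{sign}(0)=+1$. For two labels we also settle the protocol in which each example can be labeled only once (Theorem 3).

The usual VC analysis needs a classifier of small excess risk to be close to the Bayes classifier, and ties destroy this property. Zhu and Nowak (2022) do allow ties, but they assume that $\eta$ itself lies in a class of finite pseudo-dimension, and their bounds involve its disagreement coefficient. Here, apart from the margin condition, only the optimal labels are constrained. The set of tied points need not even be learnable.

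The ladder arises as follows. A passive learner sees only averages over regions. In such an average, a small gap at many points looks like a large gap at a few points scattered among ties. The margin condition penalizes the first pattern and permits the second. With several labels, two competing explanations can alternate between these patterns, and each alternation costs one more power of $\kappa$.

**Paper Outline.** Section 2 defines the model. Section 3 states the theorems and the procedures, and Section 4 proves them. One standard deviation bound is recalled in the appendix.

## 2 PROBLEM SETTING

Let $P$ be a distribution on $\mathcal X\times[L]$, where $[L]=\{1,\dots,L\}$. The **gap** of label $y$ is $g_y(x)=\max_z\eta_z(x)-\eta_y(x)$. The **Bayes set** is $B(x)=\{y:g_y(x)=0\}$. A classifier $h$ has **excess risk** $\mathcal E(h)=\mathbb E\,g_{h(X)}(X)$. As is customary, we assume that all events considered are measurable.

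### 2.1 Passive and Active Learning

We compare three kinds of learner, each receiving $n$ labels.

- A **passive** learner sees $n$ i.i.d. examples.
- An **active** learner may query any point of the support of $P_X$, repeatedly if it wishes, and receives an independent label each time. This is the protocol of Kpotufe et al. (2022). Our lower bounds let it know $P_X$, while our procedure only draws unlabeled points.
- A **pool** learner sees the points of an i.i.d. sample, whose size may be any function of $n$, and adaptively uncovers $n$ of their labels.

### 2.2 Margin Assumption

**Definition 1.** The **margin** at $x$ is $M(x)=\min\{g_y(x):y\notin B(x)\}$, with $M(x)=\infty$ if $B(x)=[L]$. We say that $P$ satisfies the **margin condition** with $\beta\in(0,\infty)$ and $C_\beta$ if

$$P_X(M\le t)\le C_\beta t^\beta\qquad\text{for all }t>0 .$$

This is the multiclass form of (ii) used by Kpotufe et al. (2022). Throughout, $\kappa=\beta/(1+\beta)$ and $\kappa^\infty=0$. Note that $(1-\kappa)\beta=\kappa$.

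### 2.3 VC Classes with Ties

Once ties are allowed, "the Bayes classifier lies in $\mathcal H$" has several meanings. We cover them by letting a hypothesis list the Bayes sets that it allows at each point.

**Definition 2.** A **palette** is a family $\mathcal A$ of nonempty subsets of $[L]$ of one of two kinds. It is **exact** if it has a single member. It is **pointed** if, for some label $y$, it contains $\{y\}$ and all its members contain $y$. In both cases it has a smallest member, $\operatorname{core}\mathcal A$.

A **hypothesis** $\theta$ assigns a palette to each point. For a class $\Theta$ of hypotheses, $\mathcal P(\Theta)$ consists of the distributions that satisfy the margin condition and for which some $\theta^*\in\Theta$ has $B(x)\in\theta^*(x)$ for all $x$.

Every label in $\operatorname{core}\theta^*(x)$ is then optimal at $x$. The usual assumptions are special cases:

| Assumption | Palette at $x$ |
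|---|---|
| $h\in\mathcal H$ is the unique Bayes classifier, as in (i) | $\{\{h(x)\}\}$ |
| $h\in\mathcal H$ is the Bayes classifier when ties are broken by a rule $T$ | $\{A:T(A)=h(x)\}$ |
| $h\in\mathcal H$ is some Bayes classifier | $\{A:h(x)\in A\}$ |
| the Bayes set is the argmax of a score function $f\in\mathcal F$ | $\{\operatorname{argmax}_y f_y(x)\}$ |

**Assumption 1.** For some $d<\infty$ and every $N$, the class $\Theta$ has at most $(N+1)^d$ restrictions to any $N$ points.

By Sauer's lemma this holds when, for each $\mathcal A$, the sets $\{x:\theta(x)=\mathcal A\}$ form a VC class. The next assumption is used only for lower bounds.

**Assumption 2.**

(a) $C_\beta\ge L^\beta$, and at some point no label belongs to the cores of all hypotheses.

(b) There is an *anchor*: a point $x_\circ$ and a set $A_\circ$ with $A_\circ\in\theta(x_\circ)$ for all $\theta$.

(c) Every point $x$ has infinitely many *twins*: points $x'$ with $\theta(x')=\theta(x)$ for all $\theta$.

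**Remark 1.** Any class satisfies (b) and (c) after adding one point with a known label and one feature that the hypotheses ignore. Moreover, the proofs use (b) and (c) only for the finitely many hypotheses in a given construction. In that form they hold for the thresholds, intervals and halfspaces discussed below. Some condition like (c) is needed, since on a finite domain one can replace $\Theta$ by a finite class of exact palettes.

We write $\mathcal E_n^{\rm act}\le\mathcal E_n^{\rm pool}\le\mathcal E_n^{\rm pas}$ for the minimax expected excess risks over $\mathcal P(\Theta)$. Constants in $\lesssim$ may depend on $\Theta,L,\beta,C_\beta$. The symbols $\tilde O$ and $\approx$ also hide polylogarithmic factors.

## 3 OVERVIEW OF RESULTS

Assumptions 1 and 2 are in force in this section. All upper bounds hold under Assumption 1 alone.

### 3.1 A Ladder of Passive Rates

For $I\subseteq[L]$, let $\operatorname{cl}_{\mathcal A}(I)$ be the intersection of the members of $\mathcal A$ that contain $I$. It is undefined if no member contains $I$.

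**Definition 3.** Given palettes $\mathcal A,\mathcal A'$, put $I_{-1}=\emptyset$ and

$$I_{i+1}=\operatorname{cl}_{\mathcal A}(I_i)\cup\operatorname{cl}_{\mathcal A'}(I_i).$$

Thus $I_0=\operatorname{core}\mathcal A\cup\operatorname{core}\mathcal A'$. The **depth** of the pair is the least $i$ for which $I_i$ is undefined, or $\infty$ if there is none.

The **tie depth** $k$ of $\Theta$ is the largest depth of a pair $\theta(x),\theta'(x)$ with disjoint cores. We set $k=1$ if there is no such pair.

**Theorem 1.** *For all $n\ge2$,*

$$n^{-\frac1{2-\kappa^k}}\ \lesssim\ \mathcal E^{\rm pas}_n\ \lesssim\ \Big(\frac{\log n}{n}\Big)^{\frac1{2-\kappa^k}}.$$

The possible values of $k$ are exactly $1,\dots,L-1$ and $\infty$. Indeed, disjoint cores give $|I_0|\ge2$, and at finite depth the sets $I_i$ increase strictly, so a finite $k$ is at most $L-1$. Conversely, for $2\le m\le L$, the palettes

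$$\{\{1\}\}\cup\{[j]: 2\le j\le m,\ j\text{ even}\},\qquad \{\{2\}\}\cup\{[j]: 3\le j\le m,\ j\text{ odd}\}$$

have $I_i=[i+2]$ for $0\le i\le m-2$, and hence depth $m-1$.

**Example 1.** Suppose two classifiers in $\mathcal H$ predict $1$ and $2$ at a common point.

- If ties go to the smallest label, then $k=1$. The same holds for any class of exact palettes.
- If ties go to the lower median and $L=3$, the palettes are $\{1,12,13\}$, $\{2,23,123\}$ and $\{3\}$, in abbreviated notation. The first two give $I_0=12$ and $I_1=123$, and $I_2$ is undefined. So $k=2$.
- With the same rule and $L\ge4$, the second palette contains $123$ and $124$. Then $I_i=12$ for all $i\ge0$, so $k=\infty$.
- If $\mathcal H$ is only assumed to contain some Bayes classifier, then $k=\infty$. The margin condition then does not improve the exponent $1/2$.

### 3.2 Active Rates and the Regime of No Gain

**Definition 4.** A sequence $(x_1,A_1),\dots,(x_N,A_N)$ of points and nonempty label sets, with repetitions allowed, is a **star** if for every $i$ and every label $y$ there is $\theta_{i,y}\in\Theta$ such that

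$$A_j\in\theta_{i,y}(x_j)\ \text{ for all }j\ne i,\qquad y\notin\operatorname{core}\theta_{i,y}(x_i).$$

It is a **tie star** if we can also require $\operatorname{core}\theta_{i,y}(x_i)\subseteq A_i$, which forces $|A_i|\ge2$. Let $s$ and $s_0$ be the suprema of the lengths of stars and of tie stars, so that $s_0\le s$.

For two labels without ties, $s$ is the star number of Hanneke and Yang (2015).

**Theorem 2.**

$$\mathcal E_n^{\rm act}\approx\begin{cases} n^{-(1+\beta)/2}&\text{if } s<\infty,\\[2pt] n^{-\min\{(1+\beta)/2,\ 1\}}&\text{if } s=\infty\text{ and } s_0<\infty,\\[2pt] n^{-(1+\beta)/(2+\beta)}&\text{if } s_0=\infty .\end{cases}$$

Since $(1+\beta)/(2+\beta)=1/(2-\kappa)$, comparing exponents gives the criterion for gain.

**Corollary 1.** *If $k=1$ and $s_0=\infty$, then $\mathcal E_n^{\rm act}\approx\mathcal E_n^{\rm pas}$. In every other case, active learning improves on passive learning by a positive power of $n$.*

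When $k=s_0=\infty$, the gain comes entirely from repeating queries at the same point, as the next theorem shows.

**Theorem 3.** *For any $L$, if $k=\infty$ then $\mathcal E_n^{\rm pool}\approx\mathcal E_n^{\rm pas}\approx n^{-1/2}$. For $L=2$,*

$$\mathcal E_n^{\rm pool}\approx\mathcal E_n^{\rm act}\ \text{ if }s_0<\infty,\qquad \mathcal E_n^{\rm pool}\approx\mathcal E_n^{\rm pas}\ \text{ if }s_0=\infty .$$

*So with two labels, pool learners gain a power of $n$ if and only if $s_0<\infty$.*

**Example 2.** Let $L=2$, with ties going to label $1$. Then $k=1$, so (i) and (ii) have the same passive rate. A tie star is a set on which $\mathcal H$ realizes the all-$1$ labeling and every labeling with a single $2$. Thus $s_0$ is essentially the centered star number of Hanneke (2024).

Thresholds fall in the first case of Theorem 2. Intervals labeled $1$ inside fall in the second. Intervals labeled $2$ inside fall in the third, as do halfspaces in the plane. These last two classes gain under (i) and do not gain under (ii).

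### 3.3 Upper-Bounds

Below, $a$ is a sufficiently large constant.

#### 3.3.1 A Passive Procedure

The learner is a minimum-distance method in the spirit of Yatracos (1985), constrained by the margin condition. Put $\ell=a\log n/n$. A **cell** is an index set

$$G=\{i:\theta(X_i)=\mathcal A,\ \theta'(X_i)=\mathcal A'\}$$

for some hypotheses $\theta,\theta'$ and palettes $\mathcal A,\mathcal A'$.

Call $\theta$ **plausible** if there are probability vectors $\eta'(1),\dots,\eta'(n)$, with Bayes sets $B'(i)$ and margins $M'(i)$, such that:

- (P1) $B'(i)\in\theta(X_i)$ for all $i$;
- (P2) $\frac1n\#\{i:M'(i)\le t\}\le2C_\beta t^\beta+\ell$ for all $t=2^{-j}\in[1/n,1]$;
- (P3) $\big|\frac1n\sum_{i\in G}(\eta'_y(i)-\mathbb 1\{Y_i=y\})\big|\le\sqrt{\ell|G|/n}$ for all cells $G$ and labels $y$.

The learner picks a plausible $\hat\theta$, or any hypothesis if none is plausible. At $x$ it predicts the label $y(x,\hat\theta(x))\in\operatorname{core}\hat\theta(x)$ given by Lemma 2 below.

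#### 3.3.2 An Active Procedure

Fix an integer $J$, and put $\tau=2^{-J}$ and $\varepsilon=\tau^{1+\beta}$.

**Probes.** A probe is a point $X\sim P_X$ together with a stream of independent labels of $X$. Its surviving labels are $S_0=[L]$ and, for $1\le j\le J$,

$$S_j=\Big\{y\in S_{j-1}:\ \hat\eta_y\ge\max_{z\in S_{j-1}}\hat\eta_z-2^{-j-1}\Big\},$$

where $\hat\eta$ holds the frequencies of the first $n_j=\lceil aJ4^j\rceil$ labels. Reaching level $j$ costs $n_j$ queries. Repeated querying of this kind comes from Kääriäinen (2006) and Hanneke and Yang (2015).

**Rules.** At a tie, a probe never narrows down to one label. We therefore learn when it is safe to stop.

A rule $(x,A,y)$ *holds* for $\theta$ if $\operatorname{core}\theta(x)\subseteq A$ implies $y\in\operatorname{core}\theta(x)$. It is **sound** if it holds for $\theta^*$. A batch of pairs $(x',A')$ **certifies** a rule if the rule holds for every $\theta$ that has $A'\in\theta(x')$ throughout the batch.

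We maintain a set $\mathcal R$ of rules. A pair $(x,A)$ is **covered** if $(x,A,y)\in\mathcal R$ for some $y$. Certification is preserved when $A$ shrinks, so $\mathcal R$ will be closed under shrinking $A$.

> **Algorithm 1: Round$(j,j')$, where $j'\in\{0,j\}$.**
>
> 1. Let $\sigma=s$ if $j'=0$, and $\sigma=s_0$ otherwise. Set $t=8\sigma+1$, $R=\lceil aJ\rceil$ and $q=4LtC_02^{-j\beta}$, where $C_0=2^{1+\beta}\max(C_\beta,L^\beta)$.
> 2. Draw at most $m=\lfloor Rt/(2q)\rfloor$ fresh probes. Run each until its current pair $(X,S_i)$ is covered or it reaches level $j'$. If it is uncovered at level $j'$, call it *open* and run it to level $j$.
> 3. As soon as $Rt$ probes are open, split their pairs $(X,S_j)$ into $R$ batches of size $t$. Add to $\mathcal R$ every rule certified by at least $R/(2L)$ batches, and stop. If fewer than $Rt$ are open, leave $\mathcal R$ unchanged.

Given $\mathcal R$, define a classifier $h_\theta$ for each hypothesis. Its value $h_\theta(x)$ is the first of the following that exists:

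1. the least $y$ with $(x,[L],y)\in\mathcal R$;
2. the least $y$ with $(x,\operatorname{core}\theta(x),y)\in\mathcal R$;
3. the least label of $\operatorname{core}\theta(x)$.

> **Algorithm 2: One run, with a parameter $Q\ge2$.**
>
> 1. Start with $\mathcal R=\emptyset$. If $s<\infty$, perform Round$(J,0)$ a total of $\lceil\beta J\rceil$ times. If $s_0<s=\infty$, perform Round$(j,j)$ that many times for each of $j=1,\dots,J$ in turn. If $s_0=\infty$, perform no rounds.
> 2. Draw $N=\lceil1/\varepsilon\rceil$ fresh probes with points $X_i$, and independent $U_i$ uniform on $(0,1)$. Put $D_i=\min\{J,\lceil\log_2(1/U_i)\rceil\}$. If $S$ is the current set of probe $i$, call $y$ *verified at $i$* when $(X_i,S,y)\in\mathcal R$, or when the probe has reached level $D_i$ and $y\in S$.
> 3. Give weight $1$ to each distinct restriction of the $h_\theta$ to $X_1,\dots,X_N$. Repeat the following while possible. Find an $i$ at which more than a $1/(2L)$ share of the weight predicts unverified labels. Multiply those weights by $1-1/Q$. Query $X_i$ once more, unless probe $i$ has reached level $D_i$.
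> 4. Output a plurality vote of $K=\lceil2L^2\log(2N)\rceil$ classifiers $h_\theta$ whose prediction is verified at every $i$.

Steps 3 and 4 adapt weighted majority (Littlestone and Warmuth, 1994) and the sparsification of votes familiar from boosting.

## 4 ANALYSIS

### 4.1 Proof of Lower-Bounds

In all constructions, the label at the anchor is uniform on $A_\circ$. A uniform law on a label set has margin at least $1/L$. Since $C_\beta\ge L^\beta$, the margin condition needs checking only for $t<1/L$, where such points contribute nothing. Off the support, take $\eta$ uniform on the core of the relevant hypothesis. By passing to twins, we may take all points of a construction to be distinct.

#### 4.1.1 Construction of Joint Distributions

Let $\mathcal A=\theta(x)$ and $\mathcal A'=\theta'(x)$ be pointed palettes with different cores and depth at least $r$, where $r\ge1$ is an integer. Then $I_0,\dots,I_{r-1}$ are defined.

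Fix $\delta\in(0,1)$ and put $t_i=\delta^{\kappa^i}$, so that $t_0<t_1<\dots$ and $t_{i+1}=t_i^\kappa$. Define levels of labels and of sets by

$$\lambda(z)=\min\big(\{0\le i<r:z\in I_i\}\cup\{r-1\}\big),\qquad \lambda(A)=\min_{z\notin A}\lambda(z),$$

with $\lambda([L])=r-1$. For $0\le i\le r-1$, we have $\lambda(A)\ge i$ if and only if $A\supseteq I_{i-1}$.

**Lemma 1.** *Let $\mathcal B\in\{\mathcal A,\mathcal A'\}$ have core $\{b\}$. There are weights $w_A>0$, $A\in\mathcal B$, with sum $2^Lt_r$, and probability vectors $\eta^A$ with Bayes set $A$ and entries at least $1/(2L)$, whose margins $M_A$ and gaps $g^A$ satisfy*

$$w_A\le C_1M_A^\beta,\qquad \sum_{A\in\mathcal B}w_Ag^A_z=\frac{t_{\lambda(z)}}{2L}\quad\text{for all }z\ne b .$$

*The constant $C_1\ge1$ depends only on $L$ and $\beta$.*

*Proof.* Start with $w_A=t_{\lambda(A)+1}$. Since $I_{r-1}$ is defined, some member of $\mathcal B$ contains $I_{r-2}$ and so has level $r-1$. Raise its weight until the total is $2^Lt_r$. Then

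$$t_{\lambda(A)+1}\le w_A\le2^Lt_{\lambda(A)+1}\qquad\text{for all }A\in\mathcal B.$$

We claim that each $z\ne b$ is missed by a member of weight at least $t_{\lambda(z)}$. If $\lambda(z)=0$, take $\{b\}$. If $\lambda(z)=i\ge1$, then $z\notin I_{i-1}\supseteq\operatorname{cl}_{\mathcal B}(I_{i-2})$. Hence some member contains $I_{i-2}$ and misses $z$. Its level is at least $i-1$, so its weight is at least $t_i$.

It follows that

$$Z_z:=\sum_{A\not\ni z}\min(w_A,t_{\lambda(z)})\in[t_{\lambda(z)},\,2^Lt_{\lambda(z)}].$$

Put $g^A_z=0$ for $z\in A$, and

$$g_z^A=\frac1{2L}\cdot\frac{t_{\lambda(z)}}{Z_z}\cdot\min\Big(1,\frac{t_{\lambda(z)}}{w_A}\Big)\in\Big(0,\frac1{2L}\Big]\qquad\text{for }z\notin A .$$

The vector $\eta^A_z=\frac1L-g^A_z+\frac1L\sum_{z'}g^A_{z'}$ sums to one, has entries at least $1/(2L)$, and has gaps $g^A$. The stated identity follows from the definition of $Z_z$.

Finally, let $A\ne[L]$ have level $i$. Every $z\notin A$ has $t_{\lambda(z)}\ge t_i$, so $M_A\ge4^{-L}t_i^{1-\kappa}/(2L)$. Also $w_A\le2^Lt_i^\kappa=2^L(t_i^{1-\kappa})^\beta$. Thus $C_1=2^L(2L4^L)^\beta$ works. ∎

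#### 4.1.2 Establishing the Passive Lower-Bound

As in Kpotufe et al. (2022), we place the informative points at random among the tied ones.

**Proposition 1.** *For a pair as above, $\mathcal E_n^{\rm pas}\gtrsim n^{-1/(2-\kappa^r)}$. If the pair has infinite depth, then $\mathcal E_n^{\rm pool}\gtrsim n^{-1/2}$.*

*Proof.* Let $c_1=1/(2^{L+1}C_1)$. Spread mass $W=c_12^Lt_r$ uniformly over $m$ twins of $x$, and put the remaining mass on the anchor. For each $\mathcal B\in\{\mathcal A,\mathcal A'\}$, define a prior by giving each twin the label law $\eta^A$ with probability $w_A/(2^Lt_r)$, independently.

We keep $n$ fixed and let $m\to\infty$. With probability $1-o(1)$, each $A$ receives mass at most $2c_1w_A$. Lemma 1 then gives $P_X(M\le t)\le t^\beta$ for $t<1/L$, so the distribution lies in $\mathcal P(\Theta)$.

Also with probability $1-o(1)$, no twin occurs twice among the sample (or the pool) and an independent test point. Given this, the labels observed at twins are i.i.d. from the prior mean $\bar\eta$. The gap vector at a test twin is independent of them, and its mean $\bar g$ is the gap vector of $\bar\eta$.

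Use primes for the second prior, let $b,b'$ be the two core labels, and put $\Delta=\delta/(2L\,2^Lt_r)$. By Lemma 1,

$$\bar g_b=\bar g'_{b'}=0,\qquad\bar g_{b'}=\bar g'_b=\Delta,\qquad\bar g_z=\bar g'_z\ge\Delta\ \text{ for all other }z.$$

Hence $\bar g_z+\bar g_z'\ge\Delta$ for every label $z$. Moreover, $\bar\eta$ and $\bar\eta'$ differ by $\Delta$ in two coordinates and agree in the rest, so $\mathrm{KL}(\bar\eta\|\bar\eta')\le4L\Delta^2$.

Let $\mathrm{TV}$ be the total variation distance between the two laws of the learner's observations. The two average risks sum to at least

$$W\Delta(1-\mathrm{TV})-o(1)=\frac{c_1\delta}{2L}(1-\mathrm{TV})-o(1).$$

For a passive learner, the divergence is at most $4LnW\Delta^2\lesssim n\delta^{2-\kappa^r}$. Take $\delta$ to be a small multiple of $n^{-1/(2-\kappa^r)}$ and apply Pinsker's inequality.

For a pool learner, the chain rule bounds the divergence by $4Ln\Delta^2$. At infinite depth, take $\delta$ to be a small multiple of $n^{-1/2}$, and take $r$ so large that $t_r\ge1/2$. No constant depends on $r$, so the second claim follows. ∎

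A pair with disjoint cores in which one palette is exact has depth $1$. So $k\ge2$ is always witnessed by pointed palettes. Proposition 1 therefore proves the lower bound of Theorem 1 for $k\ge2$, and the lower bound in the first claim of Theorem 3.

#### 4.1.3 Lower-Bounds from Stars

The next proposition gives the case $k=1$ of Theorem 1 and all lower bounds in Theorem 2. Parts (a) and (b) use classical constructions (Dasgupta, 2005; Kääriäinen, 2006; Hanneke and Yang, 2015).

**Proposition 2.**

*(a) Always, $\mathcal E_n^{\rm act}\gtrsim n^{-(1+\beta)/2}$ and $\mathcal E_n^{\rm pas}\gtrsim n^{-(1+\beta)/(2+\beta)}$.*

*(b) If $s=\infty$, then $\mathcal E_n^{\rm act}\gtrsim1/n$.*

*(c) If $s_0=\infty$, then $\mathcal E_n^{\rm act}\gtrsim n^{-(1+\beta)/(2+\beta)}$.*

*Proof.* We use a reference distribution $P_0$ and alternatives $P_1,\dots,P_L\in\mathcal P(\Theta)$, all with the same marginal. Suppose that an atom $x$ has mass $w$, that $g_y(x)\ge\gamma$ under $P_y$, and that the observations under each $P_y$ are within total variation $1/(2L)$ of those under $P_0$. Under $P_0$, some label $y$ is predicted at $x$ with probability at least $1/L$. The risk under that $P_y$ is then at least $w\gamma/(2L)$.

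For $\emptyset\ne A'\subseteq A$ and $0<\gamma\le1/(2L)$, let $\pi(A,A')$ be the probability vector supported on $A$ that is constant on $A'$ and smaller by $\gamma$ on $A\setminus A'$. It has Bayes set $A'$ and margin at least $\gamma$. Also $\mathrm{KL}(\mathrm{Unif}(A)\,\|\,\pi(A,A'))\le2L^2\gamma^2$.

(a) Take $x$ as in Assumption 2(a), and hypotheses $\theta_y$ with $y\notin\operatorname{core}\theta_y(x)$. Give $x$ mass $\gamma^\beta$ and the anchor the rest. At $x$, use $\mathrm{Unif}([L])$ under $P_0$ and $\pi([L],\operatorname{core}\theta_y(x))$ under $P_y$. The divergence is $O(n\gamma^2)$ for active learners and $O(n\gamma^{2+\beta})$ for passive ones. Choose $\gamma$ to make it a small constant. The risk is then $\gtrsim\gamma^{1+\beta}$.

(b) Take the uniform marginal on a star of length $N=2Ln$, and let $P_0$ use $\mathrm{Unif}(A_j)$ at $x_j$. Under $P_0$, some $x_i$ is queried with probability at most $1/(2L)$. Obtain $P_y$ by changing the law at $x_i$ to the uniform law on $\operatorname{core}\theta_{i,y}(x_i)$. Here $w=1/N$ and $\gamma=1/L$.

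(c) Use the same $P_0$ on a tie star of length $N=\lceil\gamma^{-\beta}\rceil$. Under $P_0$, some $x_i$ is queried at most $n/N$ times in expectation. Obtain $P_y$ by changing the law at $x_i$ to $\pi(A_i,\operatorname{core}\theta_{i,y}(x_i))$. The margin condition holds because $1/N\le\gamma^\beta$. The divergence is at most $2L^2n\gamma^{2+\beta}$. Taking $\gamma$ to be a small multiple of $n^{-1/(2+\beta)}$ gives risk $\gtrsim\gamma^{1+\beta}$. ∎

### 4.2 Proof of Upper-Bounds

#### 4.2.1 The Passive Procedure

We first choose the label to predict. Write $\Theta(x)=\{\theta(x):\theta\in\Theta\}$.

**Lemma 2.** *For each $\mathcal A\in\Theta(x)$, some label $y(x,\mathcal A)\in\operatorname{core}\mathcal A$ lies in the core of every $\mathcal A'\in\Theta(x)$ whose depth with $\mathcal A$ exceeds $k$.*

*Proof.* We may assume $k<\infty$. If $\operatorname{core}\mathcal A$ is a singleton, the claim follows from the definition of $k$.

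Otherwise $\mathcal A=\{A\}$. Suppose $\mathcal A'$ has depth greater than $k$ with $\mathcal A$. Then $I_1$ is defined, so $\operatorname{core}\mathcal A'\subseteq A$ and some member of $\mathcal A'$ contains $A$. If $\mathcal A'$ is exact, it equals $\mathcal A$. So it suffices to rule out two such palettes $\mathcal A',\mathcal A''$ that are pointed and have different cores.

Both have a member containing $A$, and hence containing both cores. Their depth with each other is therefore at least $2$, so $k\ge2$. Each then has depth at least $3$ with $\{A\}$, which forces $\operatorname{cl}_{\mathcal A'}(A)=\operatorname{cl}_{\mathcal A''}(A)=A$. Consequently, the sets $I_i$ of the pair $\mathcal A',\mathcal A''$ are all defined and stay inside $A$. This gives $k=\infty$, a contradiction. ∎

**Proof of the upper bound in Theorem 1.** We may assume $\ell\le1$. There are $O(n^{2d})$ cells. Apply Hoeffding's inequality, conditionally on the $X_i$, for (P3), and Chernoff's bound for (P2). With probability at least $1-1/n$, the hypothesis $\theta^*$ is plausible with the vectors $\eta(X_i)$. We work on this event.

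Condition (P2) has the following consequence. For $\ell\le v\le1$ and any index set $S$,

$$\frac1n\sum_{i\in S}M'(i)\lesssim v\quad\Longrightarrow\quad\frac{|S|}n\lesssim v^\kappa. \tag{1}$$

Indeed, $|S|/n\lesssim v/t+t^\beta+\ell$ for the dyadic $t\in(v^{1-\kappa}/2,\,v^{1-\kappa}]$.

Fix a cell $G=\{i:\hat\theta(X_i)=\mathcal A,\ \theta^*(X_i)=\mathcal A'\}$, and let $r$ be the depth of this pair. If $r>k$, Lemma 2 shows that the output $\hat h$ is optimal at every point of the cell. So assume $r\le k$. Put

$$w=|G|/n,\qquad\delta=\max(\sqrt{\ell w},\ell),\qquad u_y=\frac1n\sum_{i\in G}g_y(X_i),$$

and define $u'_y$ in the same way from the vectors that witness the plausibility of $\hat\theta$.

A label in $\operatorname{core}\mathcal A'$ is optimal throughout the cell. Hence $u_y=\max_z\mu_z-\mu_y$, where $\mu=\frac1n\sum_{i\in G}\eta(X_i)$. The same holds for $u'$, using $\operatorname{core}\mathcal A$. So (P3) gives

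$$\|u-u'\|_\infty\le4\delta. \tag{2}$$

We show by induction on $j<r$ that

$$u_y,\,u'_y\lesssim\delta^{\kappa^j}\qquad\text{for all }y\in I_j. \tag{3}$$

For $j=0$, one of $u_y,u'_y$ vanishes, and (2) bounds the other. If $r=\infty$ we need only this case, so suppose $r<\infty$. Then $r\le L$.

Assume (3) for $j$. A point whose Bayes set does not contain $I_j$ has $M\le\sum_{y\in I_j}g_y$. By (1), such points of the cell make up a fraction $\lesssim\delta^{\kappa^{j+1}}$ of the sample. This holds for the true vectors and for the fitted ones. There are now two cases.

- If $j+1<r$, every other point of the cell has a true Bayes set containing $\operatorname{cl}_{\mathcal A'}(I_j)$. Gaps are at most $1$, so $u_y\lesssim\delta^{\kappa^{j+1}}$ on that set of labels. Likewise $u'_y\lesssim\delta^{\kappa^{j+1}}$ on $\operatorname{cl}_{\mathcal A}(I_j)$. Together with (2), this is (3) for $j+1$.
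- If $j+1=r$, one of the palettes has no member containing $I_j$. For that palette, every point of the cell is of the kind just counted. Hence $w\lesssim\delta^{\kappa^r}\le\delta^{\kappa^k}$.

If $r=\infty$, then $k=\infty$ and $w\le1=\delta^{\kappa^k}$. In all cases, either $\delta=\ell$ or $\delta^2=\ell w\lesssim\ell\,\delta^{\kappa^k}$. Therefore $\delta\lesssim\ell^{1/(2-\kappa^k)}$.

On the cell, $\hat h$ predicts labels in $I_0$. By (3), the cell contributes $O(\delta)$ to $\frac1n\sum_ig_{\hat h(X_i)}(X_i)$. The number of pairs of palettes is bounded, so this average has expectation $O(\ell^{1/(2-\kappa^k)})$. Finally, apply Lemma A to the classifiers $y(\cdot,\theta(\cdot))$, with the $U_i$ independent of the data. This gives the same bound on $\mathbb E\,\mathcal E(\hat h)$. ∎

#### 4.2.2 The Active Procedure

Take $J$ large. In the three cases of Theorem 2, let $\Lambda$ be respectively

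$$\tau^{-2},\qquad\tau^{-2}+\varepsilon^{-1},\qquad(\tau\varepsilon)^{-1}.$$

It suffices to reach expected excess risk $\tilde O(\varepsilon)$ with $\tilde O(\Lambda)$ queries. The theorem then follows by taking the largest $J$ that the budget allows.

Call a probe *accurate* if $\|\hat\eta-\eta(X)\|_\infty\le2^{-j-2}$ at every level $j$. By Hoeffding's inequality, this fails with probability at most $\varepsilon^3$ given $X$. A run draws $\tilde O(1/\varepsilon)$ probes. So, at a cost of $\varepsilon$ in total variation, we may draw each label stream conditionally on being accurate given its point. The probes remain i.i.d. with $X\sim P_X$, and

$$\operatorname{core}\theta^*(X)\subseteq B(X)\subseteq S_j\subseteq\{y:g_y(X)\le2^{-j}\}, \tag{4}$$

$$\mathbb P\big(S_j\notin\theta^*(X)\big)\le C_02^{-j\beta}. \tag{5}$$

Here (5) holds because $S_j\ne B(X)$ implies $M(X)\le2^{-j}$.

Given $\mathcal R$, let $p_j$ be the probability that the pair $(X,S_j)$ of a fresh probe is uncovered. It is nonincreasing in $j$, and it cannot increase as rules are added.

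**Lemma 3.** *Step 1 of Algorithm 2 makes $\tilde O(\Lambda)$ queries in expectation. With probability at least $1-\varepsilon$, all its rules are sound. At its end:*

- *if $s<\infty$, then $\mathbb E\,p_0\lesssim\tau^\beta$;*
- *if $s_0<s=\infty$, then $\mathbb E\,p_j\lesssim2^{-j\beta}$ for all $j\le J$.*

*Proof.* Consider Round$(j,j')$, conditionally on the past, and put $p=p_{j'}$. Given that the round updates $\mathcal R$, its $Rt$ open probes are i.i.d. from the law of a probe conditioned on being open.

*Soundness.* If $p<q$, the expected number of open probes is at most $Rt/2$. An update then has probability at most $e^{-Rt/6}$.

If $p\ge q$, call a batch *corrupt* if one of its pairs has $S_j\notin\theta^*(X)$. By (5), this has probability at most $tC_02^{-j\beta}/q=1/(4L)$. So, except with probability $e^{-R/(8L^2)}$, fewer than $R/(2L)$ batches are corrupt. Each added rule is then certified by an uncorrupted batch, and hence is sound. A union bound over the $O(J^2)$ rounds proves the claim.

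*Progress.* We use a leave-one-out count, related to the compression argument of Wiener, Hanneke and El-Yaniv (2015). Take $t+1$ i.i.d. open probes. Call one of them *essential* if the other $t$ certify no rule for its pair $(X,S_{j'})$.

For an essential probe and each label $y$, some $\theta$ is consistent with the other $t$ pairs and has $y\notin\operatorname{core}\theta(X)\subseteq S_{j'}$. So the pairs $(X,S_j)$ of the essential probes form a star, and a tie star if $j'=j$. There are therefore at most $\sigma$ of them. By exchangeability, a batch certifies no rule for a fresh open probe with probability at most $\sigma/(t+1)\le1/8$.

By Markov's inequality, with probability at least $3/4$, at least half of the batches certify some rule for the fresh probe. One label then has at least $R/(2L)$ votes, and the probe becomes covered. So an update reduces $p$ to at most $p/4$ in expectation.

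If $p\ge8q$, then $mp\ge2Rt$, and an update occurs with probability at least $3/4$. In all cases, the new value of $p$ has expectation at most $p/2+8q$. After $\lceil\beta J\rceil$ rounds,

$$\mathbb E\,p_{j'}\le\tau^\beta+16q\lesssim2^{-j\beta}.$$

*Cost.* Round$(J,0)$ queries only open probes, and costs at most $Rt\,n_J=\tilde O(\tau^{-2})$. In Round$(j,j)$, a probe reaches level $i$ only if it is uncovered at level $i-1$. By the bounds already obtained at lower levels, the expected cost is at most

$$m\sum_{i=1}^jn_i\,\mathbb E\,p_{i-1}=\tilde O\Big(2^{j\beta}\sum_{i=1}^j2^{i(2-\beta)}\Big)=\tilde O(\tau^{-\beta}+\tau^{-2}).$$

Since $\tau^{-\beta}\le1/\varepsilon$, this is $\tilde O(\Lambda)$. ∎

Put $h^*=h_{\theta^*}$. Let $V$ be the total number of queries needed to run each probe $i$ of Step 2 until $h^*(X_i)$ is verified.

**Lemma 4.** $\mathbb E\big[V\,\mathbb 1\{\mathcal R\text{ is sound}\}\big]=\tilde O(\Lambda)$.

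*Proof.* Let $\mathcal R$ be sound. Then $h^*(x)\in\operatorname{core}\theta^*(x)$. By (4), $h^*(X_i)$ is verified by level $D_i$ at the latest, and once verified it stays so.

We claim that if $(x,A)$ is covered, and either $A=[L]$ or $A\in\theta^*(x)$, then $(x,A,h^*(x))\in\mathcal R$.

- If $(x,[L])$ is covered, this follows from the first clause defining $h^*$ and closure under shrinking.
- Otherwise, if $\theta^*(x)$ is exact, then $A$ is its core and the second clause applies.
- Otherwise $\theta^*(x)$ is pointed. A sound rule for $(x,A)$ must then name the core label, which is $h^*(x)$.

So probe $i$ needs level $j$ only if three things happen: $D_i\ge j$; it is uncovered at level $0$; and at level $j-1$ it is uncovered or has $S_{j-1}\notin\theta^*(X_i)$. Since $\mathbb P(D_i\ge j)=2^{1-j}$, inequality (5) gives

$$\mathbb E[V\mid\mathcal R]\le N\sum_{j=1}^Jn_j\,2^{1-j}\min\big\{p_0,\ p_{j-1}+C_02^{-(j-1)\beta}\big\}.$$

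By Lemma 3, the expectation of the right side in the three cases is

$$\tilde O(\tau^{\beta-1}/\varepsilon),\qquad\tilde O\big((1+\tau^{\beta-1})/\varepsilon\big),\qquad\tilde O\big(1/(\tau\varepsilon)\big).$$

It remains to note that $\tau^{\beta-1}/\varepsilon=\tau^{-2}$. ∎

**Lemma 5.** *If $\mathcal R$ is sound and $V\le Q$, then Step 3 stops within $2LQ\log(4(N+1)^d)$ iterations. Whenever it stops, the vote required in Step 4 exists.*

*Proof.* Each penalty on $h^*$ comes with one of the $V$ queries counted above. So its weight stays at least $(1-1/Q)^Q\ge1/4$. The total weight starts at no more than $(N+1)^d$, and each iteration multiplies it by at most $1-1/(2LQ)$. This bounds the number of iterations.

At the end, draw $K$ classifiers independently according to the weights. At a given $i$, Hoeffding's inequality shows that $K/L$ or more of them are unverified with probability at most $e^{-K/(2L^2)}\le1/(2N)$. So some choice has fewer than $K/L$ unverified predictions at every $i$. A plurality label receives at least $K/L$ votes, so it is verified. ∎

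**Proof of the upper bound in Theorem 2.** Let $Q$ be eight times the bound in Lemma 4. Abort the run if Step 1 exceeds eight times its bound in Lemma 3, or if Step 3 exceeds the bound in Lemma 5. A run then makes $\tilde O(\Lambda)$ queries. By Markov's inequality, it aborts with probability at most $1/4+2\varepsilon\le1/2$.

Suppose $\mathcal R$ is sound and the run outputs $\hat h$. By (4), a label verified at $i$ belongs to $S_{D_i}$, and so has gap at most $2^{-D_i}$. Therefore

$$U_i<g_{\hat h(X_i)}(X_i)\quad\Longrightarrow\quad U_i<\tau\ \text{ and }\ \hat h(X_i)\in S_J\setminus B(X_i). \tag{6}$$

The right side implies $U_i<\tau$ and $M(X_i)\le\tau$, an event of probability at most $C_\beta\varepsilon$.

Given $\mathcal R$, the possible outputs have at most $(2N+1)^{dK}$ restrictions to $2N$ points. Lemma A now yields

$$\mathbb E\big[\mathcal E(\hat h)\,\mathbb 1\{\text{no abort}\}\big]=\tilde O(\varepsilon).$$

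Perform up to $\lceil\log_2(1/\varepsilon)\rceil$ independent runs and return the first output, or any classifier if all abort. This at most doubles the bound and adds $\varepsilon$. ∎

#### 4.2.3 One Label per Example

**Proof of Theorem 3.** The claim for $k=\infty$ follows from Proposition 1 and Theorem 1. Now let $L=2$, so that $k\in\{1,\infty\}$. If $s_0=\infty$ and $k=1$, Corollary 1 applies, since $\mathcal E_n^{\rm pool}$ lies between the other two risks.

It remains to show that a pool learner attains the active rate when $s_0<\infty$. We simulate repeated queries on a fine partition, a device of Hanneke and Yang (2015). Averaging need not preserve condition (ii), so we must check the steps that used it.

*The partition.* Let $\rho$ be a sufficiently high power of $\varepsilon$. Take $\tilde O(1/\rho)$ unlabeled points, and let $\Theta_0\subseteq\Theta$ contain one hypothesis for each restriction to them. By inequality (7) in the appendix, with probability at least $1-\rho$ some $\theta_0\in\Theta_0$ has $P_X(\theta_0\ne\theta^*)\le\rho$.

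Partition $\mathcal X$ into the *blocks* on which all hypotheses of $\Theta_0$ are constant. Their number is bounded by a function $b(\varepsilon)$. Run the active procedure with blocks as points, answering each query by an unused pool example from the block. Blocks of mass below $\rho/b(\varepsilon)$ have total mass at most $\rho$. A large enough pool, of size depending only on $\varepsilon$, supplies all other blocks with probability at least $1-\rho$.

For the analysis, change $\eta$ on $\{\theta_0\ne\theta^*\}$ to the uniform law on $\operatorname{core}\theta_0(x)$. The new distribution has $B(x)\in\theta_0(x)$ everywhere, and satisfies the margin condition with constant $\max(C_\beta,L^\beta)$. Excess risks change by at most $\rho$. The streams of all probes contain $\mathrm{poly}(1/\varepsilon)$ examples, each with marginal law $P$. So all these approximations change the law of the output by at most $\varepsilon$.

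*The averaged problem.* A core label is optimal throughout its block. Hence the gaps of the averaged regression function are the averaged gaps. So (4) holds, and classifiers that are constant on blocks have the same excess risk in both problems. The star numbers do not increase.

For (5), note that with two labels, $S_j\notin\theta_0(X)$ can occur only if $\theta_0(X)=\{\{y\}\}$ and $S_j=\{1,2\}$. Such a block has no ties, and $M$ has average at most $2^{-j}$ on it. Then $M\le2^{1-j}$ on at least half of its mass. These blocks therefore have total mass at most $C_02^{-j\beta}$. Lemmas 3–5 used only (4) and (5), so they remain valid.

Finally, consider (6). If $(X_i,\{1,2\})$ is covered, every $h_\theta$ predicts the same optimal label at $X_i$. So the left side of (6) forces $U_i<\tau$, $S_J=\{1,2\}$, and $(X_i,S_J)$ uncovered. By Lemma 3, this has probability at most $\tau\,\mathbb E\,p_J\lesssim\varepsilon$. The rest of the proof of Theorem 2 is unchanged. ∎

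## 5 CONCLUSION

For VC classes, allowing ties has two separate effects. The tie depth decides how much passive learning slows down. Stars centered at ties decide whether active learning falls back to the classical passive rate. Together they determine when active learning gains, and they show that the phenomenon found by Kpotufe, Yuan and Zhao for smooth regression functions already occurs for intervals and halfspaces.

We have not optimized the logarithmic factors or the dependence on $d$ and $L$. Our procedures use $\beta$ and $C_\beta$, and we make no claim about their running time. For pool learners with three or more labels and finite tie depth, our bounds do not always match, and the exact rates remain open.

## A TECHNICAL LEMMA FOR THE UPPER-BOUNDS

Let $\mathcal D$ be a class of sets with at most $\Pi$ traces on any $2N$ points. Let $P_N$ be the empirical measure of $N$ i.i.d. draws from $P$. The relative deviation inequality of Vapnik and Chervonenkis (see Anthony and Shawe-Taylor, 1993) states that, for $v>0$,

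$$\mathbb P\Big(\exists D\in\mathcal D:\ P(D)-P_N(D)>\sqrt{vP(D)}\Big)\le4\Pi e^{-Nv/4}.$$

Since $\sqrt{vP(D)}\le(v+P(D))/2$, it implies

$$\mathbb P\Big(\sup_{D\in\mathcal D}\big(P(D)-2P_N(D)\big)>v\Big)\le4\Pi e^{-Nv/4}. \tag{7}$$

**Lemma A.** *Let $\mathcal H$ be a class of classifiers with at most $\Pi$ restrictions to any $2N$ points. Let $(X_i,U_i)$, $i\le N$, be i.i.d. from $P_X\times\mathrm{Unif}(0,1)$. Then*

$$\mathbb E\sup_{h\in\mathcal H}\Big(\mathcal E(h)-\frac2N\#\{i:U_i<g_{h(X_i)}(X_i)\}\Big)_+\le\frac{4\,(1+\log4\Pi)}N .$$

*Proof.* The set $\{(x,u):u<g_{h(x)}(x)\}$ has probability $\mathcal E(h)$. These sets have at most $\Pi$ traces on $2N$ points. Apply (7) and integrate over $v$. ∎
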